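# Weighted Single-Qubit Activations Compress Oscillations with Sharp Exponents for Rational and Random Analytic Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-qubit data re-uploading circuits with trainable input weights (DARUANs) are the activation functions of quantum-inspired Kolmogorov-Arnold networks (QKANs). They reach frequency $K$ with about $\log_2K$ repetitions, but their Fourier coefficients are coupled, so this count does not say which functions they approximate. We determine how much of the exponential saving survives for the oscillations $\cos(K\varphi(x))$ as $K\to\infty$. Here $\varphi$ is a fixed real-analytic, non-affine phase, and the error is uniform on $[0,1]$, fixed, and at most $1/2$.

A Fourier activation needs $\Omega(K)$ terms for these targets, even with trainable frequencies. We construct DARUANs with $(\log K)^{2+o(1)}$ repetitions for every such phase, and with $(\log K)^{1+o(1)}$ repetitions when the phase is rational. Their weights are polynomial in $K$. Both exponents are optimal. Every such phase needs $\log_3K-O(1)$ repetitions. Almost every phase given by a Gaussian power series needs $\Omega(\log^2K/\log\log K)$ one- and two-qubit gates, even with unbounded weights and any number of qubits, one of which is measured. The results concern the existence of circuits, not their training.

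## 1 Introduction

Data re-uploading circuits alternate trainable gates with gates that encode the input (Pérez-Salinas et al., 2020). Their outputs are finite Fourier sums whose frequencies are set by the encoding (Schuld et al., 2021), and one qubit already gives a universal approximator (Pérez-Salinas et al., 2021; Yu et al., 2022).

Jiang et al. (2025) use such a circuit, with a trainable weight in every upload, as the activation on each edge of a Kolmogorov-Arnold network (KAN). They call the activation DARUAN and the network QKAN. Their Theorem 2.2(d) shows that the weights $1,2,\dots,2^{r-1}$ make every integer frequency up to $2^r-1$ accessible. Bandwidth $K$ thus costs $O(\log K)$ parameters, against order $K$ for a Fourier activation. They stress that this is a statement about capacity, and that an approximation theorem for circuits needs a further argument realizing the coefficients.

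Existing approximation rates do not supply that argument. Quantum signal processing with a fixed weight realizes bounded trigonometric polynomials at a cost linear in the degree (Low and Chuang, 2017; Haah, 2019; Motlagh and Wiebe, 2024). Rates for smoothness classes (Yu et al., 2024; Neufeld et al., 2025) cost a power of $K$ on targets that oscillate at frequency $K$. Liu and Pira (2026) replace trainable weights by a fixed one, with an overhead linear in the size of the weights, and prove lower bounds for the fixed-weight model. Laneve (2023) uses high powers of a signal operator with a multi-qubit control register, and Rossi et al. (2023) build arithmetic gadgets from signal processing.

In this work, we study the oscillations
$$f_K(x)=\cos\bigl(K\varphi(x)\bigr),\qquad x\in[0,1],$$
where $\varphi$ is real-analytic. They include chirps and frequency-modulated waves. An affine phase costs one upload, whereas any other analytic phase needs $\Omega(K)$ Fourier terms. We show that the exponential compression is realized for every analytic phase. We also find its optimal exponent: the number of repetitions is $(\log K)^{1+o(1)}$ for non-affine rational phases and $(\log K)^{2+o(1)}$ for random analytic phases.

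The construction draws on circuit complexity. Barrington's theorem (1989) has a one-qubit version (Cosentino et al., 2013), and arithmetic has circuits of logarithmic depth (Beame et al., 1986). For inputs supplied as bit strings, these give one-qubit arithmetic of polynomial length. We add an arithmetic scheme that attains the optimal exponents, an error bound valid at every real input, and the matching lower bounds. To our knowledge, these exponents were not previously known.

## 2 Results

### 2.1 The Weighted Single-Qubit Activation

Let $S(t)=e^{-it\sigma_z/2}$. A *circuit of length $r$* is a function
$$U(x)=W^{(r+1)}S(w_rx)\,W^{(r)}\cdots S(w_1x)\,W^{(1)},\qquad W^{(\ell)}\in SU(2),\quad w_\ell>0. \tag{2.1}$$
Its output, the DARUAN activation with $r$ repetitions, is
$$g_U(x)=\langle0|U^\dagger(x)\sigma_zU(x)|0\rangle .$$
Biases are absorbed by the gates $W^{(\ell)}$. So are signs of weights, because $J=i\sigma_x$ satisfies $JS(t)J^{-1}=S(-t)$. Products and inverses of circuits are therefore circuits, and lengths add.

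We write $R_\varepsilon(f)$ for the least length of a circuit with $\sup_{[0,1]}|g_U-f|\le\varepsilon$. Matrix norms are operator norms, and $\log$ has base 2. A function is *real-analytic on $[0,1]$* if it is real there and holomorphic on a complex neighborhood of the interval.

A fixed conjugation turns $S(t)$ into $e^{-it\sigma_x/2}$, whose output is $\cos t$. Hence a circuit within $\varepsilon/2$ of $S(K\varphi(x))$ gives an activation of the same length within $\varepsilon$ of $f_K$.

### 2.2 Theoretical Analysis of Oscillatory Targets

We first give the classical benchmark, then the construction, and finally its limit.

**Proposition 2.1 (Fourier benchmark).** *Let $\varphi$ be real-analytic on $[0,1]$ and not affine. There is $c>0$ such that, for all large $K$, every sum $\sum_{j=1}^Mc_je^{i\nu_jx}$ within $1/2$ of $f_K$ on $[0,1]$ has $M\ge cK$. The frequencies $\nu_j$ are arbitrary real numbers. Consequently,*
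$$R_{1/2}(f_K)\ge\log_3K-O(1),$$
*and a circuit whose weights are all equal needs length $\Omega(K)$ for error $1/2$.*

This is a standard consequence of oscillatory integral estimates. The proof is in Appendix A.1.

**Remark 2.1 (Splines and the capacity count).** The function $f_K$ alternates between $1$ and $-1$ a total of $\Omega(K)$ times, so a spline of fixed degree needs $\Omega(K)$ pieces. On the other hand, $f_K$ is $O(K)$-Lipschitz. By Jackson's theorem, for fixed $\varepsilon$ it is within $\varepsilon$ of the span of the frequencies accessible to $\log K+O(1)$ geometric weights. The capacity count for this family is therefore $\Theta(\log K)$.

**Theorem 2.2 (Circuit realization of analytic phases).** *Let $\varphi$ be real-analytic on $[0,1]$ and let $\eta>0$. There is $C=C(\varphi,\eta)$ with the following property. For $K\ge0$ and $0<\varepsilon\le1/2$, put $n=\log((K+2)/\varepsilon)$. Some circuit $U$ with weights at most $2^{Cn}$ satisfies*
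$$\sup_{x\in[0,1]}\|U(x)-S(K\varphi(x))\|\le\varepsilon/2,$$
*and its length $r$ is bounded as follows.*

*(a) **Analytic phases.** In general, $r\le Cn^{2+\eta}\log(1/\varepsilon)$.*

*(b) **Rational phases.** If $\varphi$ is a rational function, then $r\le Cn^{1+\eta}\log(1/\varepsilon)$.*

*The same bounds hold for $R_\varepsilon(f_K)$.*

The proof is in Appendix A.2.

The lower bound holds in a larger model. A *multi-qubit activation of size $G$* starts with any number of qubits in the state $|0\cdots0\rangle$ and applies $G$ gates. Each gate is either an $x$-independent unitary on at most two qubits or an upload $S(wx)$ on one qubit, with $w\in\mathbb R$ arbitrary. The output is
$$g(x)=a\,\langle\sigma_z^{(1)}\rangle_x+b\,\mathrm{SiLU}(x)+b_0,\qquad a,b,b_0\in\mathbb R, \tag{2.2}$$
where the expectation is taken on the first qubit and $\mathrm{SiLU}(x)=x/(1+e^{-x})$. This includes the output scaling and base activation of QKAN. A circuit (2.1) has size $2r+1$.

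**Theorem 2.3 (Nearly quadratic lower bound).** *Fix $\rho>1$ and $0<\varepsilon<1$, and let*
$$\varphi(x)=\sum_{l\ge0}\xi_l\,(x/\rho)^l, \tag{2.3}$$
*where the $\xi_l$ are independent standard real Gaussians. There is $c=c(\rho,\varepsilon)>0$ such that the following holds almost surely. For all sufficiently large real $K$, every multi-qubit activation within $\varepsilon$ of $f_K$ on $[0,1]$ has size*
$$G\ge c\,\frac{\log^2K}{\log\log K}.$$

The proof is in Appendix A.3. The series (2.3) almost surely has radius of convergence $\rho$, so Theorem 2.2(a) applies to it. The three statements combine as follows.

**Corollary 2.4 (Sharp exponents).** *Fix $0<\varepsilon\le1/2$. As $K\to\infty$,*
$$R_\varepsilon(f_K)=\begin{cases}(\log K)^{1+o(1)}&\text{for every non-affine rational }\varphi\text{ without poles in }[0,1],\\[2pt](\log K)^{2+o(1)}&\text{for almost every }\varphi\text{ in (2.3).}\end{cases}$$

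**Remark 2.2 (Scope of the lower bound).** Theorem 2.3 does not contradict the capacity theorem of Jiang et al. It shows that their count $\Theta(\log K)$ cannot become a circuit bound, even for one fixed analytic phase and error $0.99$. It also bears on their suggestion that entangled activations may need fewer layers. On these targets and at fixed error at most $1/2$, additional qubits reduce the number of gates by a factor of at most $(\log K)^{o(1)}$. We make no claim about parallel depth.

Because Theorem 2.2 approximates a gate, it can be used inside other circuits.

**Corollary 2.5 (Analytic preprocessing can be absorbed).** *Let $\varphi,\eta,\varepsilon,C$ be as in Theorem 2.2. If $U$ has length $r\ge1$ and weights at most $K$, then*
$$R_\varepsilon(g_U\circ\varphi)\le C\,r\,\log^{2+\eta}\!\bigl(r(K+2)/\varepsilon\bigr)\log(r/\varepsilon).$$

*Proof.* Replace each $S(w_\ell\varphi(x))$ by the circuit of Theorem 2.2, with $\varepsilon/r$ in place of $\varepsilon$. The errors add. ∎

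For geometric weights and fixed error, this is $r^{3+o(1)}$. A DARUAN with exponential bandwidth thus keeps polynomial length after any fixed analytic change of the input variable.

## 3 Discussion

For oscillations with non-affine analytic phase, trainable weights reduce the cost from at least linear in $K$ to polylogarithmic. Rational phases nearly attain the logarithmic capacity count, while random analytic phases need nearly its square.

The comparison is between single activations. A classical network with two layers can compute $\varphi$ and then apply a cosine. All our circuits are classically simulable, so no quantum speedup is implied. We count uploads rather than evolution time, and the sum of the weights is necessarily $\Omega(K)$ for a nonconstant phase. The constants in the construction are large, and we do not show that gradient descent finds it.

Two questions remain open. We have not determined the best dependence on $\varepsilon$. Also, our hard phases are random: for $\varphi(x)=\cos x$ or $e^x$, we know only that the exponent lies between 1 and 2.

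## 4 Methods

### 4.1 Outline of the Construction

Cauchy's formula writes an analytic phase, to $n$ bits, as a sum of $O(n)$ simple fractions. Phases add when diagonal gates are multiplied, so it suffices to implement one fraction with $n^{1+o(1)}$ uploads at fixed error.

We approximate the fraction by a bounded number of high-order Newton steps, as in the division circuits of Reif and Tate (1990). Each step uses its own rounding of $x$, and no intermediate value is rounded. The result is a dyadic number with only slightly more than $n$ bits, and it is a polynomial in the roundings. Chinese remaindering then splits it into a sum with one term for each small prime $p$.

The weights give direct access to each rounding modulo $p$, without reading its $n$ bits. Each term is therefore cheap, and Barrington's commutators turn it into a rotation. A final identity in $SU(2)$ joins circuits for shifted roundings, so that no input is excluded.

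### 4.2 Results Used from the Literature

Boolean formulas have NOT gates and AND and OR gates of fan-in two. Depth counts only AND and OR gates. Unfolding a Boolean circuit into a formula preserves its depth.

**(F1) Signal processing.** If $a(\theta)=\sum_{|j|\le m}a_je^{2\pi ij\theta}$ satisfies $|a|\le1$, then $a$ is the upper-left entry of a circuit in $\theta$ of length at most $2m$, with all weights $2\pi$. This follows from the Fejér–Riesz theorem and the product decomposition of Haah (2019); see also Motlagh and Wiebe (2024).

**(F2) Parallel arithmetic.** Addition, comparison and division with remainder of $N$-bit integers, and the product of $N$ such integers, have Boolean circuits of depth $O(\log N)$ (Beame et al., 1986).

**(F3) Primes.** For each $u\ge1$, the proportion of positive integers below $y$ with no prime factor above $y^{1/u}$ tends to a positive limit (Dickman, 1930). The product of the odd primes up to $y$ is $2^{\Omega(y)}$ (Chebyshev).

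**(F4) Sign patterns.** A list of $N$ real polynomials of degree at most $d\ge1$ in $k\le N$ variables takes at most $(8edN/k)^k$ sign vectors in $\{-,0,+\}^N$ (Warren, 1968; Goldberg and Jerrum, 1995).

**(F5) Oscillatory operators.** Let $a\in C_c^\infty(\mathbb R^2)$, and let $\Phi$ be real and smooth with $\partial_s\partial_t\Phi\ne0$ on the support of $a$. The operator on $L^2(\mathbb R)$ with kernel $a(s,t)e^{\pm iK\Phi(s,t)}$ has norm $O(K^{-1/2})$ (Hörmander, 1973).

## A Supplementary Proofs

### A.1 Proof of Proposition 2.1

Choose a closed interval $E\subset(0,1/2)$ of positive length such that $\varphi'$ and $\varphi''$ do not vanish on $E+E$. Let $T$ be the operator on $L^2(E)$ with kernel $f_K(s+t)$. Applying (F5) with a cutoff equal to 1 on $E^2$ gives $\|T\|^2\le C/K$. Since $\cos^2\theta=(1+\cos2\theta)/2$, integration by parts shows that the Hilbert–Schmidt norm satisfies $\|T\|_{\rm HS}^2\to|E|^2/2$.

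If $g$ is a sum of $M$ exponentials, the operator $T_g$ with kernel $g(s+t)$ has rank at most $M$. Let $\Pi$ be the orthogonal projection onto its range. If $|g-f_K|\le1/2$, then
$$\frac{|E|^2}4\ge\|T-T_g\|_{\rm HS}^2\ge\|(1-\Pi)T\|_{\rm HS}^2\ge\|T\|_{\rm HS}^2-M\|T\|^2 .$$
Hence $M\ge cK$ for large $K$.

The frequencies of a circuit output have the form $\sum_\ell m_\ell w_\ell$ with $m_\ell\in\{-1,0,1\}$ (Jiang et al., 2025, Theorem 2.2(b)). There are at most $3^r$ of them, and at most $2r+1$ if the weights are equal. ∎

### A.2 Proof of Theorem 2.2

We use the 1-periodic gate
$$D(t)=\operatorname{diag}(e^{2\pi it},e^{-2\pi it})=S(-4\pi t).$$
It satisfies $\|D(t)-D(t')\|\le2\pi|t-t'|$ and
$$D(t)\,J\,D(t)^{-1}J^{-1}=D(2t). \tag{A.1}$$
Every element of $SU(2)$ is conjugate to some $D(t)$, so every element is a commutator. We repeatedly use the fact that the error of a product of unitaries is at most the sum of the errors of its factors.

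#### Boolean formulas on a real input

A *probe* with margin $0<\gamma\le1/8$ is an affine function $\theta(x)$. Its value at $x$ is

- $0$ if $\theta(x)\bmod1\in[\gamma,\frac12-\gamma]$;
- $1$ if $\theta(x)\bmod1\in[\frac12+\gamma,1-\gamma]$;
- undefined, written $*$, otherwise.

We evaluate formulas in probes by Kleene's rules:
$$\neg*=*,\qquad 0\wedge*=*\wedge0=0,\qquad 1\wedge*=*\wedge1=*\wedge*=*.$$
OR is defined by De Morgan's law, so $1\vee*=1$.

**Lemma A.1 (Switch).** *For a probe with margin $\gamma$, an element $\Gamma\in SU(2)$ and $0<\delta\le1/2$, there is a circuit of length $O(\gamma^{-2}\log\frac1{\gamma\delta})$ that is within $\delta$ of $\Gamma^b$ wherever the probe has value $b\in\{0,1\}$. Its weights are $2\pi$ times the absolute slope of the probe.*

*Proof.* After conjugation, $\Gamma=\operatorname{diag}(\zeta,\bar\zeta)$. Let $h$ be the periodic convolution of the indicator of $[\frac12,1)$ with the probability density proportional to $\cos^{2m}(\pi\theta)$. Then $h$ is a trigonometric polynomial of degree at most $m$, and $0\le h\le1$.

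We have $\int_0^1\cos^{2m}(\pi\theta)\,d\theta=\binom{2m}m4^{-m}\ge1/(2m+1)$. Wherever the probe has value $b$, it follows that
$$|h-b|\le(2m+1)\cos^{2m}(\pi\gamma)\le(2m+1)e^{-\pi^2\gamma^2m}\le\delta^2/4$$
for a suitable $m=O(\gamma^{-2}\log\frac1{\gamma\delta})$.

Apply (F1) to $a=1-h+\zeta h$, obtaining a circuit $V$. Put $\lambda=\zeta^b$. Since $V\in SU(2)$,
$$\|V-\operatorname{diag}(\lambda,\bar\lambda)\|^2=2-2\operatorname{Re}(a\bar\lambda)\le2|a-\lambda|\le4|h-b|\le\delta^2 .$$
Finally substitute $\theta=\theta(x)$. ∎

The next lemma is Barrington's argument, with the observation that it tolerates undefined inputs.

**Lemma A.2 (Formulas).** *Let $F$ be a formula of depth $\Delta$ in probes with margin $\gamma$. For $\Gamma\in SU(2)$ and $0<\delta\le1/2$, there is a circuit of length*
$$O\Bigl(4^\Delta\gamma^{-2}\log\frac{4^\Delta}{\gamma\delta}\Bigr)$$
*that is within $\delta$ of $\Gamma^{F(x)}$ wherever $F(x)\ne*$. Its weights are those of Lemma A.1.*

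*Proof.* We show by induction on $F$, for all $\Gamma$, that at most $4^\Delta$ switches of accuracy $\delta'$ give error at most $4^\Delta\delta'$. Constants and probes are immediate. If $U$ serves for $F$, then $\Gamma U^{-1}$ serves for $\neg F$.

For $F=F_1\wedge F_2$, write $\Gamma=\Gamma_1\Gamma_2\Gamma_1^{-1}\Gamma_2^{-1}$. Let $U_j$ serve for $(F_j,\Gamma_j)$, and put $U=U_1U_2U_1^{-1}U_2^{-1}$. If both subformulas equal 1, the error grows by a factor of at most four. If $F_1=0$, then $\|U-I\|\le2\|U_1-I\|$ whatever the unitary $U_2$ is. The case $F_2=0$ is symmetric.

Now take $\delta'=4^{-\Delta}\delta$. ∎

#### Arithmetic modulo a small prime

We read residues one binary digit at a time, as in the phase estimation of Kitaev (1995). Shifts deal with ambiguous digits.

**Lemma A.3 (Residues).** *Let $\ell$ be even, let $2\le p\le2^{\ell-4}$ be an integer, and let $y(x)$ be affine. For each binary digit position there is a formula of depth $O(\log\ell)$ that equals that digit of $m\bmod p$ whenever $m\in\mathbb Z$ and $|y(x)-m|\le3/8$. Its probes have margin $\frac14(\ell+1)^{-2}$ and absolute slopes at most $2^\ell|y'|$.*

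*Proof.* Put $T=(\ell+1)^2$, which is odd. Use the probes
$$\theta_{s,j}=2^j\Bigl(\frac yp+\frac sT\Bigr),\qquad0\le s<T,\quad0\le j<\ell .$$
A probe is undefined only if $2\theta_{s,j}$ is at distance less than $1/(2T)$ from an integer. For fixed $x$ and $j$, the numbers $2\theta_{s,j}$ are spaced $1/T$ apart modulo 1, so this happens for at most one $s$. Call $s$ *bad* if one of its probes is undefined. At each $x$, at most $\ell$ shifts are bad.

For a good $s$, the probes are the binary digits of $A=\lfloor2^\ell\{y/p+s/T\}\rfloor$, where braces denote the fractional part. Modulo $p$, the number $p(A2^{-\ell}-s/T)$ is within $1/16$ of $y$, and hence within $7/16$ of $m$. Rounding it and reducing modulo $p$ gives $m\bmod p$. By (F2), the required digit is a formula $F_s$ of depth $O(\log\ell)$ in the probes with shift $s$.

Arrange the $F_s$ in an $(\ell+1)\times(\ell+1)$ array, and take the OR of the ANDs of the rows. If the digit is 1, some row has no bad entry, so the result is 1. If the digit is 0, every row has a good entry, so the result is 0. ∎

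The use of smooth numbers in the next lemma is due to Adleman and Kompella (1988). We prove the nonuniform version that we need.

**Lemma A.4 (Powers).** *For every $\mu>0$ there is $C_\mu$ such that, for every prime $p$ and integer $e\ge1$, the map $a\mapsto a^e\bmod p$ on $\{0,\dots,p-1\}$ has Boolean depth at most $\mu\log p+C_\mu$.*

*Proof.* Fix $u\ge2$, and put $B=p^{1/u}$ and $\ell=\lceil\log p\rceil$. Call a positive integer *smooth* if it has no prime factor above $B$. By (F3), for large $p$ a proportion at least $\rho_u>0$ of $1,\dots,p-1$ is smooth.

Choose $T=\lceil\rho_u^{-1}\ln p\rceil$ independent uniform elements $g_1,\dots,g_T\in\mathbb F_p^*$. The probability that some $a\ne0$ has no smooth $a_t=ag_t\bmod p$ is at most $(p-1)e^{-\rho_uT}<1$. Fix a choice for which there is no such $a$.

Given $a$, do the following for all $t$ in parallel.

1. Compute $a_t$. For every prime $q\le B$ and every $j\ge1$ with $q^j<p$, test whether $q^j$ divides $a_t$. There are at most $B\ell$ tests.
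2. Multiply the primes $q$ over the successful tests. The product equals $a_t$ exactly when $a_t$ is smooth.
3. Multiply the constants $q^e\bmod p$ over the successful tests, multiply by the constant $g_t^{-e}\bmod p$, and reduce modulo $p$. If $a_t$ is smooth, the result is $a^e\bmod p$.

Output the bitwise OR of the results over those $t$ that pass the comparison in step 2. For $a=0$, no $t$ passes and the output is 0.

By (F2), the depth is at most $c\log(B\ell T)$ for an absolute constant $c$. With $u\ge2c/\mu$, this is at most $\mu\log p$ for large $p$. Truth tables handle the remaining primes, with depth bounded independently of $e$. ∎

#### Joining shifted roundings

Given $N_1,\dots,N_L>0$ and $\boldsymbol\beta\in\{0,\frac12\}^L$, put
$$X_{\boldsymbol\beta}=\bigl\{x\in[0,1]:\operatorname{dist}(N_ix-\beta_i,\mathbb Z)\le\tfrac38\ \text{for }i=1,\dots,L\bigr\}.$$

**Lemma A.5 (Gluing).** *Let $\psi:[0,1]\to\mathbb R$ and $0<\delta\le1/2$. Suppose that for each $\boldsymbol\beta$, some circuit of length at most $r$ is within $\delta$ of $D(2^{-L}\psi)$ on $X_{\boldsymbol\beta}$. Then some circuit of length $O(4^L(r+\log\frac1\delta))$ is within $4^L\delta$ of $D(\psi)$ on all of $[0,1]$. Its only additional weights are $2\pi N_1,\dots,2\pi N_L$.*

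*Proof.* We remove one index $i$ at a time. Let $X$ be the set defined by the conditions on the other remaining indices, with their shifts fixed. Put $\tau=\operatorname{dist}(N_ix,\mathbb Z)$.

Suppose that circuits $A$ and $B$ are within $\delta_1\ge\delta$ of $D(\chi)$ on $X\cap\{\tau\le\frac38\}$ and $X\cap\{\tau\ge\frac18\}$, respectively. These sets correspond to $\beta_i=0$ and $\beta_i=\frac12$.

Apply Lemma A.1 to the probe $N_ix+\frac14$ with margin $\frac18$ and $\Gamma=J$. This gives a circuit $V$ within $\delta$ of $I$ when $\tau\le\frac18$, and within $\delta$ of $J$ when $\tau\ge\frac38$. Define
$$U=B\,V\,B^{-1}A\,V^{-1}J\,A^{-1}J^{-1}. \tag{A.2}$$
There are three cases for $x\in X$.

- If $\tau\le\frac18$, replace $V$ by $I$. The circuit $B$ cancels exactly, leaving $AJA^{-1}J^{-1}$.
- If $\tau\ge\frac38$, replace $V$ by $J$. The circuit $A$ cancels exactly, leaving $BJB^{-1}J^{-1}$.
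- Otherwise, replace both $A$ and $B$ by $D(\chi)$. The circuit $V$ cancels exactly, leaving $D(\chi)JD(\chi)^{-1}J^{-1}$.

By (A.1), $U$ is within $4\delta_1$ of $D(2\chi)$ in each case. One step thus doubles the phase, multiplies the error and length by at most four, and adds $O(\log\frac1\delta)$ uploads. The lemma follows after $L$ steps. ∎

#### Rational phases

For an integer $H\ge2$, let $\mathcal R_H$ consist of the fractions $P/Q$ in which $P$ and $Q$ have degree at most $H$, their coefficients lie in $[-H,H]$, and $1/H\le Q\le1$ on $[0,1]$.

**Proposition A.6.** *For all $H$ and $\eta>0$ there is $C$ with the following property. Let $n\ge2$ and $2^{-n}\le\varepsilon\le1/2$. Let $\psi=\Lambda P/Q$, with $P/Q\in\mathcal R_H$ and $\Lambda$ real, $|\Lambda|\le2^n$. Then some circuit of length at most $Cn^{1+\eta}\log(1/\varepsilon)$, with weights at most $2^{Cn}$, is within $\varepsilon$ of $D(\psi)$ on $[0,1]$.*

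*Proof.* Fix an integer $L$ with $(1+1/L)^2<1+\eta$. Implied constants may depend on $H$ and $L$. Increasing $n$ preserves the hypotheses, so we may assume that $n$ is large. Put
$$k=\lceil(3Hn)^{1/L}\rceil,\qquad N_i=4^{k^i},\qquad\kappa=2^{-1/H}.$$
By Lemma A.5, it suffices to fix $\boldsymbol\beta$ and approximate $D(2^{-L}\psi)$ within $4^{-L}\varepsilon$ on $X_{\boldsymbol\beta}$.

**Step 1: Newton iteration.** For $x\in X_{\boldsymbol\beta}$, let $m_i$ be the integer nearest to $N_ix-\beta_i$. Put $x_i=(m_i+\beta_i)/N_i$, so that $|x_i-x|\le1/N_i$. Let $Q_i$ be $Q$ with its coefficients rounded to multiples of $1/N_i$, and write $u=Q(x)$ and $u_i=Q_i(x_i)$. Since $\kappa^2\ge1/2$ and $k$ is large,
$$\tau_i:=|u_i/u-1|=O(1/N_i)\le\kappa^{2k^i}/k .$$
Define
$$y_0=1,\qquad v_i=1-u_iy_{i-1},\qquad y_i=y_{i-1}\sum_{j=0}^{2k-1}v_i^{\,j}. \tag{A.3}$$
Then $1-u_iy_i=v_i^{2k}$. We claim that $e_i:=|1-uy_i|\le\kappa^{k^i}$.

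For $i=0$, we have $e_0\le1-1/H\le\kappa$. Suppose the claim holds for $i-1$. Then $|uy_{i-1}|\le2$, so
$$|v_i|\le e_{i-1}+2\tau_i\le\kappa+2/k\le1 .$$
The mean value theorem gives $|v_i|^{2k}\le e_{i-1}^{2k}+4k\tau_i\le5\kappa^{2k^i}$. Also $|u_iy_i|\le2$ and $|u/u_i-1|\le2\tau_i$. Therefore
$$e_i\le|v_i|^{2k}+4\tau_i\le9\kappa^{2k^i}\le\kappa^{k^i},$$
where the last inequality uses $9\kappa^k\le1$. This proves the claim, and in particular $e_L\le2^{-3n}$.

Let $\widetilde P$ be $2^{-L}\Lambda P$ with its coefficients rounded to multiples of $1/N_L$, and put $z=\widetilde P(x_L)\,y_L$. Since $N_L\ge2^{3n}$,
$$|z-2^{-L}\psi(x)|=O(2^{-2n}),\qquad|z|=O(2^n). \tag{A.4}$$

**Step 2: The denominator.** Since $x_i\in(2N_i)^{-1}\mathbb Z$, we have $u_i\in2^{-a_i}\mathbb Z$ with $a_i=(H+1)(2k^i+1)$. Likewise $\widetilde P(x_L)\in2^{-a_L}\mathbb Z$. By (A.3), $y_i\in2^{-h_i}\mathbb Z$, where
$$h_0=0,\qquad h_i=2k(h_{i-1}+a_i).$$
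Induction gives $h_i=O(k^{i+1})$. Thus
$$h=h_L+a_L=O(n^{1+1/L})$$
is independent of $x$, and $Z=2^hz$ is an integer with $|Z|=O(2^{n+h})$.

**Step 3: Chinese remaindering.** By (F3), there is $p_*=O(n^{1+1/L})$ such that the product $M$ of the odd primes $p\le p_*$ is at least $2^{3n+h}$. Put $c=\lfloor M/2^h\rfloor$. Then
$$|cZ/M-z|\le|Z|/M=O(2^{-2n}). \tag{A.5}$$
Choose integers $c_p$ with $c/M\equiv\sum_pc_p/p\pmod1$. Let $\ell$ be the least even integer with $\ell\ge\log p_*+4$, and write
$$c_pZ\bmod p=\sum_{j=0}^{\ell-1}t_{p,j}2^j,\qquad t_{p,j}\in\{0,1\}.$$
Since $Z$ is an integer and $D$ is 1-periodic,
$$D(cZ/M)=\prod_p\prod_{j=0}^{\ell-1}D(2^j/p)^{\,t_{p,j}}. \tag{A.6}$$
Only the bits $t_{p,j}$ on the right depend on $x$.

**Step 4: Formulas for the bits.** Lemma A.3, applied to $y=N_ix-\beta_i$, gives the digits of each $m_i\bmod p$. These formulas are defined and correct throughout $X_{\boldsymbol\beta}$.

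All quantities in (A.3), and $Z$ itself, are polynomials in $m_1,\dots,m_L$ with coefficients in $\mathbb Z[1/2]$ that do not depend on $x$. Because $p$ is odd, we can evaluate them in $\mathbb F_p$. There,
$$\sum_{j=0}^{2k-1}v^j=\begin{cases}2k,&v=1,\\(1-v^{2k})(1-v)^{p-2},&v\ne1.\end{cases}$$
Hence $c_pZ\bmod p$ is obtained from the residues $m_i\bmod p$ by $2L$ powerings and $O(1)$ additions, multiplications and case distinctions.

Apply Lemma A.4 with $\mu=1/(4L^2)$, and use (F2) for the other operations. Each $t_{p,j}$ is then a formula in probes of depth at most
$$\Delta=\frac{\log p_*}{2L}+O(\log\ell).$$
In particular, $4^\Delta\le p_*^{1/L}(\log n)^{O(1)}$.

**Step 5: The circuit.** Implement each of the at most $p_*\ell$ factors of (A.6) by Lemma A.2, with accuracy $4^{-L}\varepsilon/(2p_*\ell)$. The total length is at most
$$p_*^{1+1/L}(\log n)^{O(1)}\log(1/\varepsilon)\le Cn^{1+\eta}\log(1/\varepsilon).$$
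By (A.4) and (A.5), the distance from $D(2^{-L}\psi)$ on $X_{\boldsymbol\beta}$ is at most $\frac12 4^{-L}\varepsilon+O(2^{-2n})$. This is at most $4^{-L}\varepsilon$, because $\varepsilon\ge2^{-n}$ and $n$ is large. All weights, including those added by Lemma A.5, are at most $2\pi2^\ell N_L=2^{O(n)}$. ∎

#### Completion of the proof

For part (b), a real rational function without poles in $[0,1]$ belongs to some $\mathcal R_H$. Apply Proposition A.6 with $\Lambda=-K/(4\pi)$ and accuracy $\varepsilon/2\ge2^{-n}$.

For part (a), consider the ellipse $z(t)=\frac12+\frac12\cos(t-i\alpha)$, $0\le t\le2\pi$. Choose $\alpha>0$ so small that $\varphi$ is holomorphic on and inside the corresponding ellipse with parameter $2\alpha$. Cauchy's formula gives
$$\varphi(x)=\frac1{2\pi}\int_0^{2\pi}\frac{b(t)}{z(t)-x}\,dt,\qquad b(t)=-i\,\varphi(z(t))\,z'(t).$$
The integrand is periodic and holomorphic in the strip $|\operatorname{Im}t|\le\alpha/2$, and it is bounded there uniformly for $x\in[0,1]$. Its $j$-th Fourier coefficient is therefore $O(e^{-\alpha|j|/2})$.

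Averaging over the nodes $t_j=2\pi j/d$ retains only the coefficients whose index is a multiple of $d$. Taking real parts, we obtain
$$\Bigl|\varphi(x)-\sum_{j=1}^d\varphi_j(x)\Bigr|=O(e^{-\alpha d/2}),\qquad\varphi_j(x)=\frac{\operatorname{Re}\bigl[b(t_j)(\overline{z(t_j)}-x)\bigr]/d}{|z(t_j)-x|^2}.$$
Choose $d=O(n)$ so that this error is at most $\varepsilon/(2(K+2))$. Then $\prod_jS(K\varphi_j)$ is within $\varepsilon/4$ of $S(K\varphi)$.

The numerators and denominators of the $\varphi_j$ have bounded coefficients, and the denominators are bounded away from zero on $[0,1]$. After dividing both by a constant, all $\varphi_j$ lie in one class $\mathcal R_H$, with $H$ depending only on $\varphi$.

Apply Proposition A.6 to each factor, with accuracy $\varepsilon/(4d)$, with $\eta/2$ in place of $\eta$, and with $n+\log(4d)=O(n)$ in place of $n$. The total error is at most $\varepsilon/2$, and the weights are $2^{O(n)}$. The total length is
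$$O\bigl(d\,n^{1+\eta/2}\log(4d/\varepsilon)\bigr)=O\bigl(n^{2+\eta}\log(1/\varepsilon)\bigr).\qquad∎$$

### A.3 Proof of Theorem 2.3

We use Warren's sign-counting method on a grid of order $\log^2K$ points. On this grid, the angles $K\varphi(x)$ behave like independent uniform angles. The number of sign patterns of the circuits, however, is bounded independently of the size of their weights.

The first lemma uses the Chebyshev-polynomial method by which Borwein et al. (1999) bound the multiplicity of a zero at 1.

**Lemma A.7.** *For each integer $A\ge1$ there is $C_1=C_1(A,\rho)$ such that every nonzero $v\in\{-A,\dots,A\}^N$ satisfies*
$$\operatorname{Var}\sum_{j=1}^Nv_j\,\varphi(j/N)\ge e^{-C_1\sqrt N}.$$

*Proof.* Put $m=\lceil(4A)^{1/4}\sqrt N\rceil$, let $T_m$ be the Chebyshev polynomial, and define
$$F(t)=\Bigl(\frac{1-T_m(1-2t)}{2m^2t}\Bigr)^2 .$$
This is a polynomial of degree less than $2m$. Since $T_m'(1)=m^2$, we have $F(0)=1$. Also $0\le F(t)\le(m^2t)^{-2}$ on $(0,1]$.

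Let $j_0$ be the first index with $v_{j_0}\ne0$, and put $q(x)=F(x-j_0/N)$. Then
$$\Bigl|\sum_jv_j\,q(j/N)\Bigr|\ge1-\frac{AN^2}{m^4}\cdot\frac{\pi^2}6\ge\frac12 .$$
The coefficients of $T_m(1-2t)$ alternate in sign, so their absolute values sum to $T_m(3)\le6^m$. The corresponding sum is thus at most $36^m$ for $F$ and at most $144^m$ for $q$. Hence, for some $0\le l<2m$,
$$\Bigl|\sum_jv_j\,(j/N)^l\Bigr|\ge\tfrac12\,144^{-m}.$$
The variance equals $\sum_{l\ge0}\rho^{-2l}\bigl(\sum_jv_j(j/N)^l\bigr)^2$, which is therefore at least $\frac14\rho^{-4m}144^{-2m}$. ∎

**Step 1: One sign pattern is unlikely.** Fix $\varepsilon'\in(\varepsilon,1)$. The set $\{\theta:\cos\theta\ge-\varepsilon'\}$ omits an open arc of the circle. By the Weierstrass theorem, there is a trigonometric polynomial $\Psi\ge0$ that is at least 1 on this set and has mean $\mu\in(0,1)$. Let $A$ be its degree. Since $\Psi\ge0$, all its Fourier coefficients have modulus at most $\mu$.

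For a large integer $n$, put $N=\lfloor\alpha n^2\rfloor$, where the constant $\alpha>0$ is so small that $e^{-C_1\sqrt N}\ge2^{-n}$. For $K\ge2^n$ and $s\in\{\pm1\}^N$, let $\mathcal E(K,s)$ be the event
$$s_j\cos\bigl(K\varphi(j/N)\bigr)\ge-\varepsilon'\qquad\text{for all }j=1,\dots,N .$$
Its probability is at most
$$\mathbb E\prod_{j=1}^N\Psi\Bigl(K\varphi(j/N)+\frac{\pi(1-s_j)}2\Bigr).$$
Expand each factor in its Fourier series. The constant term of the product is $\mu^N$. Each other term is indexed by a nonzero $v\in\{-A,\dots,A\}^N$. By Gaussianity and Lemma A.7, its expectation has modulus at most
$$\exp\Bigl(-\frac{K^2}2\operatorname{Var}\sum_jv_j\varphi(j/N)\Bigr)\le\exp(-2^{n-1}).$$
Since $N=O(n^2)$, for large $n$ we obtain
$$\Pr\mathcal E(K,s)\le\mu^N+(2A+1)^N\exp(-2^{n-1})\le2\mu^N. \tag{A.7}$$

**Step 2: Small circuits have few sign patterns.** Assign to an activation $g$ the pattern $s_j=1$ if $g(j/N)\ge0$, and $s_j=-1$ otherwise. Let $\Sigma$ be the set of patterns of activations of size at most $G$, where $G\ge1$ and $32G+3\le N$. This set does not depend on $\varphi$ or $K$.

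After padding with identity gates and relabeling, we may assume that there are exactly $G$ gates on $2G+1$ qubits. We treat a constant one-qubit gate as a two-qubit gate. There are then at most $(2G+2)^{2G}$ choices of gate types and locations.

Fix one such choice. Use as variables the real and imaginary parts of the entries of the constant gates, the numbers $\cos(w/2N)$ and $\sin(w/2N)$ for each upload, and $a,b,b_0$ from (2.2). There are at most $32G+3$ variables. Because $S(wj/N)=S(w/N)^j$, each $g(j/N)$ is a real polynomial in them of degree at most $2GN+1$.

By (F4), $|\Sigma|\le N^{C_2G}$ for an absolute constant $C_2$. Taking $G=\lfloor c_0N/\ln N\rfloor$ with a sufficiently small constant $c_0>0$ gives, for large $n$,
$$|\Sigma|\le\mu^{-N/2}. \tag{A.8}$$

**Step 3: All large $K$.** Let $\mathcal K_n=\{2^n+j2^{-n}:0\le j\le4^n\}$. By (A.7) and (A.8), the probability that $\mathcal E(K',s)$ holds for some $K'\in\mathcal K_n$ and $s\in\Sigma$ is at most
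$$2(4^n+1)\mu^{N/2}.$$
This is summable in $n$. By the Borel–Cantelli lemma, almost surely none of these events occurs for large $n$. Almost surely $\varphi$ is also bounded on $[0,1]$, so $2^{-n}\sup|\varphi|\le\varepsilon'-\varepsilon$ for large $n$.

Fix such a $\varphi$ and such an $n$, and let $K\in[2^n,2^{n+1}]$. Suppose that an activation $g$ of size at most $G$ is within $\varepsilon$ of $f_K$. Then it is within $\varepsilon'$ of $f_{K'}$ for the nearest $K'\in\mathcal K_n$. Its pattern $s\in\Sigma$ satisfies
$$s_jf_{K'}(j/N)\ge|g(j/N)|-\varepsilon'\ge-\varepsilon'\qquad\text{for all }j.$$
Thus $\mathcal E(K',s)$ occurs, which is a contradiction.

Every approximating activation therefore has size greater than $\lfloor c_0N/\ln N\rfloor$. This is at least $c\log^2K/\log\log K$ for a constant $c=c(\rho,\varepsilon)>0$. ∎
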